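# Deciding Nested Finite Sets with Uncorrelated Filters and Sums by Linear Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantifier-free constraints over values built from the integers by tuples and finite sets, nested to any depth. The language has Boolean set operations, membership, cardinality, filters, key constraints, and sums over the elements of a set. Filters, keys and sums may be nested in one another, provided that they are *uncorrelated*: each body mentions only the element to which it is applied. Because the elements of a set are distinct, the definable relations among cardinalities and sums need not be semilinear. We prove that satisfiability is nevertheless decidable. Our calculus treats one nesting level at a time and passes only Presburger formulas to the next level, and we show that it refutes every unsatisfiable formula. As a consequence, inconsistent formulas that share only integer variables have Presburger interpolants. Correlated filters, powerset and general union each make the problem undecidable. The proof gives no complexity bound.

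## 1. Introduction

SMT solvers reason about finite sets by dividing the work. A dedicated procedure tracks how sets overlap, and a linear arithmetic solver handles their sizes. Bansal, Barrett, Reynolds and Tinelli [2] designed a calculus of this kind for flat sets with cardinality. They observe that cardinality is a bridging function which existing combination methods do not cover, and that sets of sets can be handled by combining copies of their procedure.

Specifications often need a stronger bridge. A typical one concerns a set of orders, each holding a set of priced items, and bounds the total price of the orders with at least three items. Combining copies of a flat procedure does not suffice here. Such a combination looks inside only the finitely many inner sets that have names, whereas the specification constrains all of them.

Linearity fails as well. The sum of $n$ distinct natural numbers is at least $n(n-1)/2$. One level higher, such sums become the weights being added, and distinctness must be enforced again. For example, the least combined total of $m$ distinct finite sets of natural numbers is $\Theta(m\log^2m)$.

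We show that the division of work survives both difficulties. Section 2 defines a theory $\mathfrak T_N$ of nested sets with filters, keys and sums.

**Theorem 1.1.** *Satisfiability is decidable for quantifier-free $\mathfrak T_N$-formulas whose filters, keys and sums are uncorrelated. From such a formula $\varphi$ one can compute Presburger consequences $\Sigma_1,\Sigma_2,\dots$ of $\varphi$, one nesting level at a time, such that $\varphi$ is unsatisfiable if and only if some $\Sigma_K$ is unsatisfiable.*

The idea is as follows. If every $\Sigma_K$ is satisfiable, then in the limit there is a solution with infinite numbers in which distinctness is enforced only for small or rare elements. Linear arithmetic can detect that one quantity is infinitely larger than another, but not by how much. We widen all such gaps and prove that the extra room always pays for making the elements distinct. The property of being realizable after widening passes from the elements of a set to its sums. This permits an induction on the nesting depth.

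### 1.1. Related work

Decidability for flat sets with cardinality is due to Zarba [20]; see also Kuncak, Nguyen and Rinard [12]. Extensions cover measures [3], integer intervals [9], and arrays with counting or sums [1, 17]. Cristiá and Rossi [8] allow nested sets with cardinality. Mohamed et al. [15] give a decision procedure for sets with filters and products. They exclude nested sets, and report that their calculus is incomplete when cardinality is added. Combination results for bridging functions [6] mainly concern algebraic datatypes. We know of no decidability result for sums over nested sets.

The closest results concern sums *with repetition*. Piskac and Kuncak [16] introduced linear arithmetic with a star operator, and Haase and Zetzsche [11] studied nested stars. Stars preserve semilinearity, so each level has an exact Presburger description. Sums of distinct elements have no such description.

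Two earlier ideas inform our proof. Leroux [13] decides reachability in vector addition systems by showing that Presburger certificates suffice although reachability sets are not semilinear. Our argument has the same overall shape. Constraints $x\ge y^2$ have been handled by letting one variable grow much faster than another [18], which is a simple case of widening. Our calculus also resembles incremental linearization [7], which is incomplete for general nonlinear arithmetic. The block decomposition in Section 4.2 is the classical description of orderings of $\mathbb Z^n$; see [19].

### 1.2. Formal preliminaries

A subset of $\mathbb Z^n$ is *Presburger* if it is first-order definable in $(\mathbb Z,+,<,0,1)$. We identify such sets with their defining formulas. Presburger arithmetic is decidable, and every Presburger set is a Boolean combination of linear inequalities and congruences. Presburger sets are effectively the semilinear sets [10]. Hence, for Presburger $P$, the set $P^\oplus$ of finite sums of elements of $P$, with repetition allowed, is effectively Presburger.

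Linear forms and maps have integer coefficients unless stated otherwise, and $\|\cdot\|$ is the $\ell_1$ norm. A *family* is an indexed list. Its *members* are counted with repetition.

## 2. A Theory of Nested Finite Sets with Sums

The sorts of $\mathfrak T_N$ are generated by
$$\tau::=\mathsf{Int}\mid\tau\times\dots\times\tau\mid\mathsf{Set}(\tau).$$
They denote $\mathbb Z$, Cartesian products, and the set of all finite subsets, respectively. The *height* of a sort is its nesting depth of $\mathsf{Set}$. The height of a term or formula is the largest height of a sort occurring in it.

Besides variables, tuples and projections, the language has the following constructs.

| Kind | Constructs |
|---|---|
| Integer terms | numerals, $+$, $-$, integer division by a positive numeral, $\mathsf{ite}(\psi,t,t')$, $\mathsf{sum}(\lambda y.f,\,s)$ |
| Set terms | $\emptyset$, $\{e\}$, $s\sqcup s'$, $s\sqcap s'$, $s\setminus s'$, $\mathsf{filter}(\lambda y.\psi,\,s)$ |
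| Atoms | $t<t'$, $e\approx e'$ at every sort, $e\in s$, $s\sqsubseteq s'$, $\mathsf{key}(\lambda y.\bar f,\,s)$ |

Formulas are Boolean combinations of atoms. The term $\mathsf{sum}(\lambda y.f,s)$ denotes $\sum_{y\in s}f$, and $\mathsf{card}(s)$ abbreviates $\mathsf{sum}(\lambda y.1,s)$. A filter denotes $\{y\in s\mid\psi\}$. A key atom says that the tuple $\bar f$ of integer terms is injective on $s$.

We call $f$, $\psi$ and $\bar f$ *bodies*. Bodies are written in the same language, so they may contain further sums, filters and keys.

**Restriction 2.1.** Every body is *uncorrelated*: it has no free variable other than its own bound variable $y$.

We assume this restriction everywhere except in Section 5.3. For a formula $\varphi$ and integer variables $\bar z$, let $\mathrm{Val}(\varphi;\bar z)$ be the set of values of $\bar z$ under the assignments that satisfy $\varphi$.

**Example 2.2.** Write $\mathsf{nat}(S)$ for $\mathsf{filter}(\lambda y.\,y<0,S)\approx\emptyset$ and $\mathsf{total}(S)$ for $\mathsf{sum}(\lambda y.y,S)$. The formula
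$$\mathsf{nat}(S)\wedge\mathsf{card}(S)\approx n\wedge\mathsf{total}(S)\approx z\tag{1}$$
defines the pair $(0,0)$ and the pairs $(n,z)$ with $n\ge1$ and $z\ge n(n-1)/2$.

For $U$ of sort $\mathsf{Set}(\mathsf{Set}(\mathsf{Int}))$, consider
$$\mathsf{filter}(\lambda X.\mathsf{nat}(X),U)\approx U\ \wedge\ \mathsf{card}(U)\approx m\ \wedge\ \mathsf{sum}(\lambda X.\mathsf{total}(X),U)\approx z .$$
There are $e^{\Theta(\sqrt w)}$ finite subsets of $\mathbb N$ with total at most $w$. So the least possible $z$ is $\Theta(m\log^2m)$.

The theory of [2] is obtained by using $\mathsf{Int}$ as the element sort. Finite maps with integer indices are sets of pairs with a key on the first component. Sums with repetition are obtained by pairing each summand with an unconstrained integer label.

## 3. A Calculus for the Theory

The calculus has a precision parameter $K\ge1$. It derives a Presburger *summary* $\Sigma_K(\varphi;\bar z)$ of $\mathrm{Val}(\varphi;\bar z)$ by eliminating the set sorts of greatest height first.

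### 3.1. Flat form

We may assume that no body contains a sort higher than that of its bound variable. To arrange this, treat inner bodies first, and within a body treat the highest sort first. Simplify projections of explicit tuples and split equalities between tuples. A set term of excessive height is then built from $\emptyset$ and singletons $\{e_1\},\dots,\{e_r\}$ by Boolean operations and filters. Membership in it is a Boolean combination of equalities with the $e_i$ and instantiated filter bodies. Sums and the remaining atoms expand into finite expressions over the $e_i$.

A *definition group* for $\tau$ is a conjunction of constraints of the forms
$$v\approx\mathsf{sum}(\lambda y.f,s),\qquad \mathsf{key}(\lambda y.\bar f,s),\qquad S\approx\{e\}.$$
Here $v$ is an integer variable, $S$ is a variable of sort $\mathsf{Set}(\tau)$, and $e$ has the height of $\tau$. The term $s$ is built from $\emptyset$ and variables of sort $\mathsf{Set}(\tau)$ by Boolean operations and filters.

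A formula is *$h$-flat* if it has the form $\varphi_0\wedge D_1\wedge\dots\wedge D_r$, where $\varphi_0$ has height less than $h$ and the $D_i$ are definition groups for distinct sorts of height $h-1$.

**Lemma 3.1.** *From $\varphi$ of height $h\ge1$ one can compute finitely many $h$-flat formulas $\varphi_i$ such that $\mathrm{Val}(\varphi;\bar z)=\bigcup_i\mathrm{Val}(\varphi_i;\bar z)$.*

*Proof.* Replace free tuple variables by their components and simplify tuples as above. No body contains a sort of height $h$. The remaining steps apply only to sets of height $h$.

Split on the truth values of the key atoms, innermost first. A true key atom becomes a conjunct. A false one is witnessed by fresh variables satisfying $y\in s\wedge y'\in s\wedge y\not\approx y'\wedge\bar f(y)\approx\bar f(y')$. Rewrite membership and equality as inclusions, and rewrite $s\sqsubseteq s'$ as $\mathsf{card}(s\setminus s')\approx0$. Finally, name all singletons and sums by fresh variables, from the inside out. ∎

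### 3.2. From sets to tables

**Definition 3.2.** A *schema* $\mathcal S$ consists of

- a Presburger set $R\subseteq\mathbb Z^n$ of *rows*;
- a linear *weight* map $W:\mathbb Z^n\to\mathbb Z^d$;
- finitely many *slots* $\alpha$, each with a linear *key* map $\kappa_\alpha$ on $\mathbb Z^n$ and a *capacity* $\mu_\alpha(k)\in\mathbb N\cup\{\infty\}$ for every key $k$.

A *table* is a finite family of rows in which, for all $\alpha$ and $k$, at most $\mu_\alpha(k)$ members $x$ have $\kappa_\alpha x=k$. The *total* of a family is the sum of its weights. Let $\mathrm{Tot}(\mathcal S)$ be the set of totals of tables, and put $F^{\alpha,j}=\{k\mid\mu_\alpha(k)\ge j\}$ for $j\ge1$.

Let $D$ be a definition group for $\tau$. The *profile* $\mathrm{pr}(y)$ of an element $y$ of sort $\tau$ is a tuple of integer terms. It lists the sum and key bodies of the constraints in $D$, and $\mathsf{ite}(\psi,1,0)$ for each filter body $\psi$ applied to their sets.

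We associate a schema $\mathcal S_D$ with $D$. A row consists of a profile value $k$, one membership bit for each variable of sort $\mathsf{Set}(\tau)$, and coordinates holding the weight and keys defined next. The profile and the bits determine whether the row *belongs* to a set term $s$ of $D$, and this is a Presburger condition.

The weight, and a tuple $u_D$ of target terms, have the following components.

| For each | Weight of a row | Target |
|---|---|---|
| constraint $v\approx\mathsf{sum}(\lambda y.f,s)$ | the $f$-entry of $k$ if the row belongs to $s$, otherwise $0$ | $v$ |
| constraint $S\approx\{e\}$ | $(1,k)$ if the row belongs to $S$, otherwise $0$ | $(1,\mathrm{pr}(e))$ |
| pair $S\approx\{e\}$, $S'\approx\{e'\}$ | $1$ if the row belongs to both sets, otherwise $0$ | $\mathsf{ite}(e\approx e',1,0)$ |

Slot $0$ has key $k$, and $\mu_0(k)$ is the number of values of sort $\tau$ with profile $k$. Each constraint $\mathsf{key}(\lambda y.\bar f,s)$ contributes one more slot. There, a row belonging to $s$ has key $(1,\bar f\text{-entries of }k)$, and any other row has key $0$. The key $0$ has capacity $\infty$ and all other keys have capacity $1$.

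**Lemma 3.3.** *An assignment to the variables of height at most that of $\tau$ extends to a solution of $D$ if and only if it gives $u_D$ a value in $\mathrm{Tot}(\mathcal S_D)$.*

*Proof.* Given a solution, take one row for each element in the union of the set variables. This is a table with total $u_D$.

Conversely, take a table with total $u_D$. For each constraint $S\approx\{e\}$, exactly one member belongs to $S$, and its profile is $\mathrm{pr}(e)$. Two such members coincide exactly when the corresponding terms have equal values. Assign those values to those members. By the capacities in slot $0$, this extends to an injective assignment of values to all members that respects profiles. Interpret each set variable according to the membership bits. The weights give the required sums, and the other slots give the key constraints. ∎

The capacities of slot $0$ are described by formulas of smaller height. Indeed, $F^{0,j}=\mathrm{Val}(\mathrm{Cap}_j;k)$, where
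$$\mathrm{Cap}_j\ =\ \bigwedge_{i<i'\le j}y_i\not\approx y_{i'}\ \wedge\ \bigwedge_{i\le j}\mathrm{pr}(y_i)\approx k .$$
For the other slots, $F^{\alpha,j}$ is Presburger.

### 3.3. Relaxing distinctness

Fix a schema and Presburger sets $Q^{\alpha,j}_K$, decreasing in $K$, which will approximate $F^{\alpha,j}$. Put
$$G_K=\{x\in R\mid\kappa_\alpha x\in Q_K^{\alpha,1}\text{ for all }\alpha\}.$$
Fix an effective enumeration of the Presburger subsets of $\mathbb Z^n$. The first $K$ of them partition $\mathbb Z^n$ into *$K$-cells*. Every Presburger set is a union of $K$-cells for all large $K$.

**Definition 3.4.** A member of a family is *exposed* in slot $\alpha$ if its $K$-cell contains at most $K$ members, or if $\kappa_\alpha$ is constant on that cell. The family is *$K$-admissible* if

1. all its members lie in $G_K$; and
2. whenever $j\le K$ members exposed in slot $\alpha$ have the same key in that slot, the key lies in $Q_K^{\alpha,j}$.

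Let $A_K$ be the set of totals of $K$-admissible finite families.

**Lemma 3.5.** *Every $(K+1)$-admissible family is $K$-admissible. The set $A_K$ is Presburger, and can be computed from $R$, $W$, the $\kappa_\alpha$ and the $Q^{\alpha,j}_K$ with $j\le K$.*

*Proof.* A member exposed at precision $K$ is exposed at precision $K+1$, and the sets $Q_K^{\alpha,j}$ decrease. This gives the first claim.

For the second, take a disjunction over all choices of numbers $n_C\in\{0,\dots,K+1\}$, one for each cell $C$. Introduce $n_C$ explicit rows ranging over $C\cap G_K$. If $n_C=K+1$, also add an arbitrary element of $(W(C\cap G_K))^\oplus$ to the total.

It suffices to impose condition 2 on the explicit rows. A cell with more than $K$ members has exposed members only if its key is constant, and then its explicit rows already trigger the condition for every $j\le K$. ∎

### 3.4. Derivation rules

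The summary is defined by three rules. At positive height, we apply Split once and then apply Eliminate to each resulting formula.

- **Arithmetic.** If $\varphi$ has height $0$, then $\Sigma_K(\varphi;\bar z)$ is $\varphi$ with all variables other than $\bar z$ existentially quantified.
- **Split.** For the formulas $\varphi_i$ of Lemma 3.1, $\Sigma_K(\varphi;\bar z)=\bigvee_i\Sigma_K(\varphi_i;\bar z)$.
- **Eliminate.** The summary of a flat formula $\varphi_0\wedge D_1\wedge\dots\wedge D_r$ is
$$\exists\bar w_1\dots\bar w_r.\ \ \Sigma_K\Big(\varphi_0\wedge\bigwedge_i\bar w_i\approx u_{D_i};\ \bar z,\bar w_1,\dots,\bar w_r\Big)\ \wedge\ \bigwedge_i\bar w_i\in A_K(\mathcal S_{D_i}).$$
In each schema we use $Q_K^{0,j}=\Sigma_K(\mathrm{Cap}_j;k)$, and $Q_K^{\alpha,j}=F^{\alpha,j}$ for $\alpha\ne0$.

**Example 3.6.** Add $n\ge6$ and $z\le2n$ to (1). For large $K$, the rows representing the integers $0,1,2,3$ are exposed, so each of these integers is used at most once. Every other element of $S$ contributes at least $4$. The relaxation therefore implies $z\ge4n-10$, which refutes the formula. If instead (1) describes each of $m$ inner sets, the next level adds up these inequalities and obtains $\sum z\ge4\sum n-10m$.

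## 4. Calculus Correctness

We prove termination, completeness and soundness in turn.

### 4.1. Termination

**Proposition 4.1 (Termination).** *The summary $\Sigma_K(\varphi;\bar z)$ is a computable Presburger set, and it decreases with $K$.*

*Proof.* Use induction on height. Eliminate makes finitely many recursive calls, all on formulas of smaller height. Both claims then follow from Lemma 3.5. ∎

### 4.2. Completeness

We use nonstandard integers. Consider the structure consisting of the reals and the hereditarily finite sets over them, with all relations and functions. Fix a $(2^{\aleph_0})^+$-saturated elementary extension [5], and write ${}^*F$ for the extension of $F$.

*Transfer* says that the two structures satisfy the same first-order statements. *Saturation* says that at most $2^{\aleph_0}$ internal conditions have a common solution whenever any finitely many of them do. Here *internal* means definable with parameters. "Finite" always means finite in the standard sense. Internal families may have infinite length, and their totals are defined by transfer. Linear maps, moduli and Presburger sets are always standard.

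Write $o(1)$ for an infinitesimal quantity and $a\ll b$ if $a/b=o(1)$. Two nonzero numbers are *comparable* if neither is $\ll$ the other. Write
$$a\lll b\quad\text{if}\quad f(\lceil|a|\rceil)<|b|\ \text{ for every standard }f:\mathbb N\to\mathbb N .$$
For finite $a$, this just says that $b$ is infinite.

If $a\lll b$, there is a positive integer $c$ with $a\lll c\lll b$, and $c$ can have the same residues as any given integer. Indeed, finitely many of these requirements are met by a standard function of $a$, so saturation applies. The same holds without the upper bound $b$.

Two vectors have the same *type*, written $x\sim x'$, if they lie in the same sets ${}^*P$ with $P$ Presburger. Equivalently, they have the same residues and give the same sign to every affine form. A vector $x$ is *spread* if, for all linear forms $\ell$ and $\ell'$,
$$1\ll\ell(x)\ll\ell'(x)\quad\text{implies}\quad\ell(x)\lll\ell'(x).$$
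Standard vectors are spread, and so are linear images of spread vectors.

**Lemma 4.2 (Widening).** *Let $x\sim x'$ with $x'$ spread. For every $y$ there is $y'$ such that $(x,y)\sim(x',y')$ and $(x',y')$ is spread. In particular, every vector has the type of a spread vector.*

*Proof.* It suffices to treat a single integer $y$. Let $M$ be the set of nonzero values of affine forms at $x$. It has finitely many comparability classes, since pairwise incomparable numbers are linearly independent over $\mathbb Q$.

Suppose every nonzero value of an affine form at $(x,y)$ is comparable to an element of $M$. By saturation, choose $y'$ with $(x,y)\sim(x',y')$. Comparability is determined by the type, so $y'$ adds no new class, and $(x',y')$ is spread.

Otherwise, some $e=qy+\ell(x)>0$, with $q\ne0$ and $\ell$ affine, is comparable to no element of $M$. Let $\ell^-(x)$ represent the greatest class below $e$, which exists because $1\in M$. Let $\ell^+(x)$ represent the least class above $e$, if there is one. Choose $e'>0$ with the residues of $e$ and with $\ell^-(x')\lll e'\lll\ell^+(x')$.

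The sign of an affine form in $(x,e)$ is that of its dominant part, so $(x,e)\sim(x',e')$. The vector $(x',e')$ is spread. Hence $y'=(e'-\ell(x'))/q$ is an integer with the required properties. ∎

The next definition is the invariant of our induction.

**Definition 4.3.** For a decreasing sequence $(P_K)$ of Presburger sets, put $P_\infty=\bigcap_{K\in\mathbb N}{}^*P_K$. The sequence is *tight for* a set $F$ if every spread point of $P_\infty$ lies in ${}^*F$.

**Lemma 4.4.**

1. *Tightness is preserved by finite unions, finite intersections, linear preimages and projections, applied both to the sequences and to the sets.*
2. *If $(P_K)$ is tight for $F$, $Y$ is Presburger, and $P_\infty$ meets ${}^*Y$, then $F$ meets $Y$.*

*Proof.* Unions, intersections and preimages are immediate; for unions, use that the sequences decrease. Let a spread vector $x$ lie in the projection of every ${}^*P_K$. Saturation gives $(x,y)\in P_\infty$. Lemma 4.2 gives a spread $(x,y')$ of the same type, and this vector lies in ${}^*F$.

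For (2), replace a point of $P_\infty\cap{}^*Y$ by a spread point of the same type. It lies in ${}^*(F\cap Y)$, and transfer applies. ∎

We next describe a vector $x\in{}^*\mathbb Z^n$ by its orders of magnitude. For $\theta\ge1$, the linear forms $\ell$ with $\ell(x)/\theta$ finite make up a subgroup with torsion-free quotient. These subgroups form a chain, which must be finite. Choose a basis of the group of forms adapted to this chain. In the resulting coordinates, $x$ splits into *blocks*:
$$x=(x^1,\dots,x^L,x^0),\qquad x^l=\theta_l\,(r_l+o(1))\ \ (l\ge1),\qquad\theta_1\gg\dots\gg\theta_L\gg1 .$$
Here $x^0$ is standard and the *scales* $\theta_l$ are positive. Every nonzero integer combination of the coordinates of $x^l$ is comparable to $\theta_l$. So $r_l$ is a standard real vector whose coordinates are linearly independent over $\mathbb Q$.

The *hull* of $x$ is the Presburger set $H(x)=\{y\in\mathbb Z^n\mid y^0=x^0\}$. A linear form that is finite at $x$ is constant on $H(x)$. Consequently, $x\in{}^*H(x')$ implies $H(x)\subseteq H(x')$.

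A *variant of $x$ modulo $q$* is an integer vector $y\equiv x\pmod q$ such that, for some positive $\theta'_l$,
$$y^0=x^0,\qquad y^l=\theta'_l\,(r_l+o(1))\ \ (l\ge1),\qquad\theta'_1\ggg\dots\ggg\theta'_L\ggg1.$$
By rounding, variants exist for every such choice of scales.

**Lemma 4.5.** *If $(P_K)$ is tight for $F$ and $x\in P_\infty$, then for some $q$ all variants of $x$ modulo $q$ lie in ${}^*F$.*

*Proof.* Otherwise, saturation gives a vector $y\notin{}^*F$ that is a variant modulo every $q$. The sign and order of magnitude of an affine form at $y$ are determined by the first infinite block on which the form depends. If there is no such block, the form has the same value at $y$ as at $x$. So $y$ is spread and $y\sim x$, contradicting tightness. ∎

We can now prove that tightness passes from elements to sums.

**Proposition 4.6.** *Let $\mathcal S$ be a schema, and let $(Q_K^{\alpha,j})_K$ be tight for $F^{\alpha,j}$ for all $\alpha$ and $j$. Then $(A_K)$ is tight for $\mathrm{Tot}(\mathcal S)$.*

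*Proof.* Let $\sigma\in A_\infty$ be spread. By Lemma 3.5 and saturation, there is an internal family $T$ with total $\sigma$ that is $K$-admissible for every standard $K$. We construct an internal table with total $\sigma$.

Let $G=\{x\in R\mid\kappa_\alpha x\in F^{\alpha,1}\text{ for all }\alpha\}$. By Lemma 4.4, $(G_K)$ is tight for $G$. Every member of $T$ lies in $G_\infty$. Call a slot *open* for a member if its key in that slot is nonstandard. We use three facts.

**(T1)** Suppose a Presburger set contains only finitely many members of $T$. If $j$ of them share a key in slot $\alpha$, that key lies in $Q_\infty^{\alpha,j}$. This holds because those members are exposed for all large $K$.

**(T2)** A standard key $k$ is carried in slot $\alpha$ by at most $\mu_\alpha(k)$ members. Indeed, these members are exposed for all large $K$. If there are at least $j$ of them, then $k\in Q_\infty^{\alpha,j}$, and so $k\in F^{\alpha,j}$ because $k$ is spread. In particular, a standard key carried by infinitely many members has capacity $\infty$.

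**(T3)** For every member $x$, modulus $q$ and standard bound $B$, there is a standard $y\in G\cap H(x)$ with $y\equiv x\pmod q$ whose keys in the slots open for $x$ have norm above $B$. This is Lemma 4.4(2). In all other slots, $y$ has the same key as $x$. We call $y$ a *copy* of $x$.

***Step 1: Setting aside the rare members.*** Call a member *frequent* if infinitely many members have its type.

Suppose a collection of Presburger sets is closed under finite intersection, and each set in it contains infinitely many members. Then some frequent member lies in all these sets. To see this, extend the collection to an ultrafilter of Presburger sets that avoids the ideal of sets containing only finitely many members. By saturation, arbitrarily many members lie in all sets of the ultrafilter, and these members have the same type.

No frequent member lies outside its own hull. Applying the previous paragraph to the complements of finite unions of hulls, we obtain a finite set $Y$ of frequent members such that only finitely many members lie outside ${}^*X$, where
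$$X=\bigcup_{y\in Y}H(y).$$
Call the members outside ${}^*X$ *rare*. Let $T^\circ$ consist of the others, and let $\nu$ be its total.

***Step 2: The orders of magnitude of the total.*** We construct rational subspaces $0=V_0\subsetneq\dots\subsetneq V_p\subseteq\mathbb Q^d$. Given $V_{i-1}$, choose a linear map $\pi_i$ with kernel $V_{i-1}$, and put
$$t_i=\sum_{x\in T^\circ}\|\pi_iWx\| .$$
If $t_i$ is finite, stop with $p=i-1$.

Otherwise, give each member with $\pi_iWx\neq0$ the *direction* $\hat x=\pi_iWx/\|\pi_iWx\|$. Map each continuous function $f$ on the unit sphere to the standard part of
$$t_i^{-1}\sum_x\|\pi_iWx\|\,f(\hat x).$$
By the Riesz representation theorem, this functional is integration against a probability measure. Its barycentre $\beta_i$ satisfies
$$\pi_i\nu=t_i\,(\beta_i+o(1)).\tag{2}$$

The barycentre lies in the relative interior of the convex hull of the support. Indeed, an affine function that is nonnegative on the support and zero at $\beta_i$ has integral zero, so it vanishes on the support. Hence $\beta_i$ is a strictly positive combination of finitely many distinct support points that span the same real space as the whole support.

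Let $r$ be one of these points. For every standard $\varepsilon>0$, the members with direction within $\varepsilon$ of $r$ contribute an infinite amount to $t_i$. There are two cases.

*Long case.* For every $\varepsilon$, one of these members has $\|\pi_iWx\|>1/\varepsilon$. By saturation, some member $x$ has $\pi_iWx$ infinite and $\hat x=r+o(1)$. Let $l\ge1$ be its first block on which $\pi_iW$ is not identically zero. View $r_l$ as a vector supported on that block. Its coordinates are independent over $\mathbb Q$, so $\pi_iWr_l\ne0$. Therefore $r$ is a positive multiple of $\pi_iWr_l$.

*Repeated case.* For some $\varepsilon$, all these members have $\|\pi_iWx\|\le1/\varepsilon$. Then $\pi_iWx$ takes finitely many values on them, and for smaller $\varepsilon$ they all have direction exactly $r$. So some standard positive multiple $g$ of $r$ equals $\pi_iWx$ for infinitely many members of $T^\circ$. By Step 1, one of these members is frequent.

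Index the long cases by $a\in I_i$. Write $x_a$ for the chosen member, $E_a$ for the group of integer vectors supported on the chosen block, and $r_a$ for that block's real vector. The members $x_a$ with $a\in I_i$ are distinct, because their directions are. Index the repeated cases by $b\in J_i$, with frequent members $x_b$ and vectors $g_b$. Define
$$\Lambda_i=\bigoplus_{a\in I_i}E_a\oplus\mathbb Z^{J_i},\qquad\Phi_i\big((u_a),(m_b)\big)=\sum_a\pi_iWu_a+\sum_bm_bg_b .$$
We have found standard reals $c_a,c_b>0$ with
$$\beta_i=\Phi_i(\xi_i),\qquad\xi_i=\big((c_ar_a),(c_b)\big).\tag{3}$$

Let $V_i$ be the preimage under $\pi_i$ of the rational span of $\Phi_i(\Lambda_i)$. It properly contains $V_{i-1}$. The map $\pi_{i+1}$ factors as $\pi'\pi_i$ with $\pi'$ rational, and $\pi'$ vanishes on the support of the measure. Integrating $\|\pi'(\cdot)\|$ gives $t_{i+1}\ll t_i$.

The construction stops after at most $d$ rounds. Since $t_{p+1}$ is finite, only finitely many members of $T^\circ$ have weight outside ${}^*V_p$. Each $y\in Y$ is frequent, so $Wy\in{}^*V_p$. It follows that
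$$W(X)\subseteq V_p.\tag{4}$$

***Step 3: Moduli and fresh keys.*** The *templates* are the members $x_a$ from all rounds, together with three members of the type of $y$ for each $y\in Y$. They form a finite subfamily of $T^\circ$.

By Lemma 4.5, choose $q_1$ so that every variant of a template modulo $q_1$ lies in ${}^*G$. Choose $N\ge1$ with
$$N\,\pi_i(V_i\cap\mathbb Z^d)\subseteq\Phi_i(\Lambda_i)\qquad(1\le i\le p).\tag{5}$$
Put $q_{i+1}=Nq_i$ and $q=q_{p+1}$.

Divide the non-template members of $T^\circ$ into residue classes modulo $q$. From each class, *keep* fewer than $q$ members, their number being congruent modulo $q$ to the size of the class. The templates and the kept members together have total congruent to $\nu$ modulo $q$.

Using (T3) with modulus $q$, choose one copy of each kept member, and a standard infinite sequence of copies of each $x_b$. Call their keys in open slots *fresh*. Make the choices one after another, interleaving the sequences. Require each fresh key to have more than twice the norm of all keys of earlier copies, and of all standard keys of rare members, templates, kept members and members $x_b$.

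Every copy $y$ of $x_b$, for $b\in J_i$, satisfies $\pi_iWy=g_b$. Its keys that are not fresh have capacity $\infty$, by (T2).

***Step 4: Matching the total.*** Let $\bar x$ list the rare members. By Lemma 4.2, there is a spread tuple
$$(\sigma,\bar x',t'_1,\dots,t'_p)\sim(\sigma,\bar x,t_1,\dots,t_p).$$
Put the rows $\bar x'$ into the new family. They lie in ${}^*G$, by tightness. The other rows must have total $\nu'=\sigma-\sum W\bar x'$.

Equality of types gives $\nu'\in{}^*V_p$ and $\nu'\equiv\nu\pmod q$. It also shows that (2) holds for $\nu'$ and $t'_i$. Spreadness gives $t'_1\ggg\dots\ggg t'_p\ggg1$.

Let $e$ denote $\nu'$ minus the total of the other rows placed so far. For $i=p,\dots,0$ we establish the following invariant.

> $(*_i)$ We have $e\in{}^*V_i\cap q_{i+1}{}^*\mathbb Z^d$. If $i\ge1$, the sum of the norms of the rows placed so far, apart from $\bar x'$, is $\lll t'_i$.

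Start by placing the copies of the kept members, and one variant modulo $q$ of each template. If $p\ge1$, choose all scales of these variants $\lll t'_p$. Then $(*_p)$ holds by (4) and Step 3.

Assume $(*_i)$ with $i\ge1$. Then $\pi_ie=t'_i(\beta_i+o(1))$, and (5) gives $\pi_ie\in\Phi_i(q_i{}^*\Lambda_i)$. By (3), the equation $\Phi_i(\zeta)=\pi_ie$ has a real solution $t'_i(\xi_i+o(1))$: correct $t'_i\xi_i$ using a fixed right inverse of $\Phi_i$ on its image.

The solutions in $q_i{}^*\Lambda_i$ form a coset of the extension of a standard lattice of full rank in $\ker\Phi_i$. So one of them is at finite distance from this real solution. Its components are divisible by $q_i$ and satisfy
$$u_a=t'_i\,(c_ar_a+o(1)),\qquad m_b=t'_i\,(c_b+o(1))>0 .$$
We make two kinds of changes.

- For $a\in I_i$, add $u_a$ to the current variant of $x_a$. To each block $l$ preceding the chosen block, also add a vector $\theta''_l(r_l+o(1))$ divisible by $q_i$. Choose $\theta''_1\ggg\theta''_2\ggg\dots\ggg t'_i$, with $\theta''_1\lll t'_{i-1}$ if $i>1$. These preceding blocks do not affect $\pi_iW$. The row previously had norm $\lll t'_i$, so it is again a variant of $x_a$ modulo $q_1$.
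- For $b\in J_i$, take the extension of the sequence of copies of $x_b$, and place its first $m_b$ terms that share no fresh key with $\bar x'$. Only finitely many terms are skipped. The placed rows are congruent to one another modulo $q$, so their total is divisible by $q_i$. The sum of their norms is bounded by a standard function of $t'_i$.

After these changes, $\pi_ie=0$ and $q_i$ divides $e$. If $i>1$, everything added has norm $\lll t'_{i-1}$. Thus $(*_{i-1})$ holds.

Finally, $(*_0)$ says that $e=0$. We have an internal family with total $\sigma$ whose rows all lie in ${}^*G$.

***Step 5: Enforcing the capacities.*** Fix a slot. A key that occurs once is within its capacity, because all rows lie in ${}^*G$.

The rows $\bar x'$, the variants and the copies of kept members come from distinct members of $T$. The standard keys that they inherit therefore respect the capacities, by (T2). The keys inherited from the $x_b$ have infinite capacity.

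If $j$ rows of $\bar x'$ share a nonstandard key, then so do the corresponding rare members. By (T1) and equality of types, the new key lies in $Q_\infty^{\alpha,j}$. It is spread, so it lies in ${}^*F^{\alpha,j}$. Fresh keys differ from one another and from all the keys just considered.

It remains to make the nonstandard keys of the variants $y_1,\dots,y_M$ distinct from all other keys in their slots. Let $\Delta$ be the lattice of standard tuples $(\delta_1,\dots,\delta_M)$ with $\sum_u\delta_u=0$, where $\delta_u$ is divisible by $q_1$ and parallel to the hull of the template of $y_u$. Replacing each $y_u$ by $y_u+\delta_u$ preserves the total, the standard keys, and the property of being a variant modulo $q_1$.

Suppose slot $\alpha$ is open for the template $x$ of $y_u$, and let $v\ne u$. We claim that some element of $\Delta$ has $\kappa_\alpha\delta_u\ne0$ and $\delta_v=0$. Choose $\delta$ parallel to $H(x)$ and divisible by $q_1$, with $\kappa_\alpha\delta\ne0$. For some $y\in Y$ we have $H(x)\subseteq H(y)$. Three templates have the type of $y$, and hence its hull. One of them has an index $w\notin\{u,v\}$. Take $\delta_u=\delta$, $\delta_w=-\delta$, and all other components zero.

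Only finitely many keys in slot $\alpha$ are at finite distance from the nonstandard key $\kappa_\alpha y_u$. This is because there are finitely many variants and rows $\bar x'$, and the norms of successive fresh keys more than double. So finitely many collisions must be avoided, over all slots.

By the claim, the shifts that cause a given collision form either the empty set or a coset of a subgroup of $\Delta$ of smaller rank. Finitely many such cosets do not cover $\Delta$. A shift outside them yields an internal table with total $\sigma$. Hence $\sigma\in{}^*\mathrm{Tot}(\mathcal S)$. ∎

**Proposition 4.7 (Completeness).** *The sequence $(\Sigma_K(\varphi;\bar z))_K$ is tight for $\mathrm{Val}(\varphi;\bar z)$. If $\varphi$ is unsatisfiable, then some summary is empty.*

*Proof.* Use induction on height. At height $0$ the summary is exact. Split is handled by Lemmas 3.1 and 4.4.

For Eliminate, the induction hypothesis applies to every $\mathrm{Cap}_j$. By Proposition 4.6, $(A_K(\mathcal S_{D_i}))_K$ is tight for $\mathrm{Tot}(\mathcal S_{D_i})$. Distinct definition groups have disjoint set variables of greatest height. So Lemma 3.3 shows that the value set of the flat formula is the projection to $\bar z$ of
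$$\mathrm{Val}\Big(\varphi_0\wedge\bigwedge_i\bar w_i\approx u_{D_i};\ \bar z,\bar w\Big)\ \cap\ \bigcap_i\{(\bar z,\bar w)\mid\bar w_i\in\mathrm{Tot}(\mathcal S_{D_i})\}.\tag{6}$$
Tightness follows from the induction hypothesis and Lemma 4.4(1).

If no summary is empty, then $\Sigma_\infty\neq\emptyset$ by saturation. Lemma 4.4(2) then shows that $\varphi$ is satisfiable. ∎

### 4.3. Soundness

**Proposition 4.8 (Soundness).** *For every $K$, we have $\mathrm{Val}(\varphi;\bar z)\subseteq\Sigma_K(\varphi;\bar z)$.*

*Proof.* Use induction on height. Only Eliminate needs an argument. By induction, $F^{\alpha,j}\subseteq Q_K^{\alpha,j}$. Every table is therefore $K$-admissible, so $\mathrm{Tot}(\mathcal S_{D_i})\subseteq A_K(\mathcal S_{D_i})$. Now compare (6) with the rule. ∎

## 5. Consequences

### 5.1. Derivation strategy

*Proof of Theorem 1.1.* Values of every sort are finite objects. So the assignments to the variables of $\varphi$ can be enumerated, and $\varphi$ can be evaluated under each of them. For $K=1,2,\dots$, do the following.

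1. Compute $\Sigma_K(\varphi;\bar z)$, where $\bar z$ lists the free integer variables. If it is empty, output $\mathsf{unsat}$.
2. If the $K$-th assignment satisfies $\varphi$, output $\mathsf{sat}$.

Each round terminates by Proposition 4.1. The answers are correct by Proposition 4.8. A satisfiable formula is eventually accepted in step 2, and an unsatisfiable one is eventually rejected in step 1 by Proposition 4.7. ∎

### 5.2. Interpolation and periodicity

**Corollary 5.1.** *Let $\varphi$ and $\psi$ satisfy Restriction 2.1 and share only integer variables $\bar z$. If $\varphi\wedge\psi$ is unsatisfiable, one can compute a Presburger formula $I(\bar z)$ such that $\varphi$ entails $I$ and $I\wedge\psi$ is unsatisfiable.*

*Proof.* The sets $\Sigma_K(\varphi;\bar z)\cap\Sigma_K(\psi;\bar z)$ form a sequence that is tight for the empty set. By saturation and Lemma 4.4(2), one of them is empty. Search for such a $K$ and take $I=\Sigma_K(\varphi;\bar z)$. Both properties follow from soundness. ∎

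Example 2.2 shows that two integer variables can have a nonlinear value set. One variable cannot.

**Corollary 5.2.** *If $\varphi$ satisfies Restriction 2.1 and $z$ is a single integer variable, then $\mathrm{Val}(\varphi;z)$ is Presburger. It is thus ultimately periodic in both directions.*

*Proof.* Every element of ${}^*\mathbb Z$ is spread, so $\Sigma_\infty\subseteq{}^*\mathrm{Val}(\varphi;z)$. By saturation, some $\Sigma_K$ is contained in $\mathrm{Val}(\varphi;z)$. Soundness gives equality. ∎

### 5.3. Limits of decidability

The next proposition shows why the language is restricted. It uses the standard method of encoding multiplication by counting, as in [4] for Cartesian products.

**Proposition 5.3.** *Satisfiability becomes undecidable under each of the following extensions:*

1. *each filter body may mention one additional integer variable;*
2. *a powerset operator $\mathcal P$ is added;*
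3. *a general union operator $\bigcup$ is added.*

*Proof.* Formula (1) implies $z\ge n(n-1)/2$, with equality when $S=\{0,\dots,n-1\}$. In case 1, add $S\approx\mathsf{filter}(\lambda y.\,y<n,S)$. In the other cases, require a set $U$ to consist of exactly $z$ two-element sets, and add $U\sqsubseteq\mathcal P(S)$ or $\bigcup U\sqsubseteq S$.

Each resulting formula defines the relation $z=n(n-1)/2$ on $\mathbb N$. Squaring, and hence multiplication, is then existentially definable. Undecidability follows from that of Hilbert's tenth problem [14]. ∎

## 6. Conclusion

The quantifier-free theory of nested finite sets with uncorrelated filters, keys and sums is decidable. Although it defines nonlinear relations, its nesting levels need to exchange only Presburger formulas.

The completeness proof gives no explicit bound on the precision $K$, and the complexity of the problem remains open. The calculus has not been implemented. A practical version would replace the fixed enumeration of cells by refinements chosen from spurious solutions.
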